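# On the Optimality of Dilated Entropy via Balanced Splits of Pure Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent on the strategy space of an extensive-form game needs a regularizer, and its guarantee is governed by the regularizer's diameter divided by its strong convexity modulus. Fan, Kroer, and Farina showed that weight-one dilated entropy (DilEnt) has ratio at most $\ln|\mathcal V|$, where $\mathcal V$ is the set of reduced pure strategies, and that no regularizer does better by more than logarithmic factors. Soleymani et al. recently removed those factors using Sudakov minoration and a high-dimensional Gaussian approximation.

We give a short, elementary, self-contained proof of the sharp result. It rests on one counting lemma: the pure strategies that avoid a given set of leaves, if there are at least two, can be split by a single reward vector into two families of the same kind, each holding at least a third of them. Repeating the split shows that every regularizer has ratio at least $\frac12\log_3|\mathcal V|$, so DilEnt is optimal within a factor of $2.2$ on every tree. The same splits show that the minimax regret is $\Theta(\min\{T,\sqrt{T\ln|\mathcal V|}\})$ for every horizon $T$.

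## 1 Introduction

Extensive-form games (EFGs) describe strategic interactions that unfold over time under partial information. With perfect recall, the strategies of a player form a polytope $\mathcal Q$ on which expected reward is linear (von Stengel, 1996). Large games can therefore be solved by first-order methods such as online mirror descent (OMD). If the regularizer has diameter $|\mathcal D|$ and strong convexity modulus $\mu$, the regret of OMD after $T$ rounds is of order at most $\sqrt{T|\mathcal D|/\mu}$.

The dilated regularizers of Hoda et al. (2010) make each step cheap. Kroer et al. (2020) and Farina et al. (2021) bounded the ratio $|\mathcal D|/\mu$ for weighted entropies of this type. Fan, Kroer, and Farina (2024) then proved that the unweighted version, DilEnt, is nearly the best possible regularizer. Their main theorem has three parts.

1. DilEnt satisfies $|\mathcal D|/\mu\le\ln|\mathcal V|$ in the treeplex $\ell_1$ norm, so OMD has regret at most $\sqrt{2T\ln|\mathcal V|}$.
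2. Every algorithm can be forced to have regret $\Omega(\sqrt{T\|\mathcal Q\|_\perp\log|\mathcal A_0|})$. Here $\|\mathcal Q\|_\perp$ is the largest number of leaves of a pure strategy, and $|\mathcal A_0|$ is the smallest number of actions at a decision point.
3. No regularizer improves on the ratio of DilEnt by more than logarithmic factors, or by more than constant factors on a restricted family of trees.

Their lower bound assembles experts problems recursively along the tree. It is expressed in a different parameter from the upper bound, so a further induction and a transformation of the tree are needed to compare the two. Soleymani et al. (2026) obtained a lower bound in terms of $|\mathcal V|$ itself, using the theory of Gaussian processes. This leaves a question:

<p align="center"><em>Can the optimality of DilEnt be seen by just counting pure strategies?</em></p>

| Proof | Regret lower bound | Ingredients |
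|---|---|---|
| Fan et al. (2024) | $\Omega(\sqrt{T\Vert\mathcal Q\Vert_\perp\log\lvert\mathcal A_0\rvert})$ | experts lower bound, recursive hard instance, tree transformation |
| Soleymani et al. (2026) | $\Omega(\sqrt{T\log\lvert\mathcal V\rvert})$ for $T\ge C\log^{14}(\lvert\mathcal V\rvert+1)$ | entropy profile, Turán's theorem, Sudakov minoration, Gaussian approximation |
| **This paper** | $\frac15\min\{T,\sqrt{T\log_3\lvert\mathcal V\rvert}\}$ for all $T$ | one counting lemma, fair coins |

*Table 1: Routes to the optimality of DilEnt.*

We show that it can. Our contributions are the following.

- We prove a splitting lemma for pure strategies (Lemma 4.1). It holds on every tree and is the only new ingredient.
- We deduce that every regularizer has $|\mathcal D|/\mu\ge\frac12\log_3|\mathcal V|$ (Theorem 6.2), together with a regret lower bound that is tight at every horizon (Theorem 6.1). These strengthen parts 2 and 3, and no comparison of tree parameters is needed to conclude optimality.
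- We prove part 1 from one formula for the Bregman divergence. Strong convexity follows from the chain rule and Pinsker's inequality, and the diameter is a telescoping sum. The dual norm never has to be computed.

The appendices contain complete proofs, including proofs of the three textbook inequalities we use.

## 2 Related Works

**Dilated Entropy.** Farina et al. (2022) obtained regret $\mathcal O(\sqrt{T\log|\mathcal V|})$ by simulating multiplicative weights over $\mathcal V$. Bai et al. (2022a) showed that this produces the iterates of OMD with DilEnt. The treeplex norm is due to Fan et al. (2024), as is the idea of weighting DilEnt by a transition kernel to obtain an entropy on the leaves. Our Lemma 5.1 is that idea written with divergences in place of Hessians. The expression of a dilated divergence as a sum of local KL divergences is well known; see, for example, Bai et al. (2022a,b).

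**Regret Lower Bounds in Extensive-Form Games.** The closest works are the two in Table 1. Optimality of DilEnt up to a universal constant on every tree was first proved by Soleymani et al. (2026). We add an elementary proof, explicit constants, and the full range of horizons. For general decision sets $\mathcal X\subseteq\{0,1\}^n$, Fan et al. (2025) derive the bound $\Omega(\sqrt{T\log|\mathcal X|/\log n})$ from the Sauer–Shelah lemma. That argument is also short, but it does not recover part 2 above: on a simplex it gives only $\Omega(\sqrt T)$.

**Shattered Trees.** Corollary 4.2 constructs a shattered tree in the sense of Littlestone (1988). Both of our uses of such a tree are classical. The adversary who tosses coins in blocks and follows the majority is due to Ben-David, Pál, and Shalev-Shwartz (2009). Trees of midpoints as obstructions to uniform convexity go back to James (1972) and Pisier (1975), and Srebro et al. (2011) connected this circle of ideas to mirror descent. What is new, to our knowledge, is that every tree-form decision problem has a shattered tree of depth at least $\log_3|\mathcal V|$.

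## 3 Preliminaries

**General Notation.** Vectors are bold. The product $\odot$ and the absolute value act entrywise, and $\mathbf 1_S$ is the indicator vector of a set $S$. We write $\mathrm{KL}(\mathbf p\Vert\mathbf q)=\sum_i\mathbf p[i]\ln(\mathbf p[i]/\mathbf q[i])$. A logarithmic term with coefficient zero is read as zero.

**Tree-Form Sequential Decision Process.** A tree-form sequential decision process (TFSDP) is a finite rooted tree $\mathcal H$ whose levels alternate between observation points $\sigma\in\Sigma$ and decision points $j\in\mathcal J$. The root $\varnothing$ and all leaves are observation points, and $\mathcal E$ is the set of leaves. The children of $j$ are written $ja$, for actions $a\in\mathcal A_j$. The children of $\sigma$ form the set $\mathcal C_\sigma$. We write $h\preceq h'$ if $h$ lies on the path from the root to $h'$.

**Strategies and Transition Kernels.** A strategy $\mathbf x$ and a transition kernel $\mathbf y$ are vectors in $[0,1]^{\mathcal H}$ that equal $1$ at the root and satisfy

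$$
\begin{aligned}
\mathbf x[j]&=\textstyle\sum_{a\in\mathcal A_j}\mathbf x[ja], &\qquad \mathbf x[j]&=\mathbf x[\sigma]\quad(j\in\mathcal C_\sigma),\\
\mathbf y[ja]&=\mathbf y[j], &\qquad \mathbf y[\sigma]&=\textstyle\sum_{j\in\mathcal C_\sigma}\mathbf y[j]\quad(\sigma\notin\mathcal E).
\end{aligned}
$$

Every coordinate is a sum of leaf coordinates. We therefore regard the strategies and the kernels as polytopes $\mathcal Q,\mathcal Y\subseteq\mathbb R^{\mathcal E}$, and take inner products over leaves. The relative interior of $\mathcal Q$ consists of the strategies with positive coordinates.

A strategy has local distributions $\boldsymbol\beta_j[a]=\mathbf x[ja]/\mathbf x[j]$, chosen arbitrarily if $\mathbf x[j]=0$. They determine it through $\mathbf x[h]=\prod_{ja\preceq h}\boldsymbol\beta_j[a]$.

At every internal point, the product $\mathbf x[h]\mathbf y[h]$ is the sum of the same products over the children. Hence

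$$
\sum_{\sigma\in\mathcal E:\ h\preceq\sigma}\mathbf x[\sigma]\mathbf y[\sigma]=\mathbf x[h]\mathbf y[h],
\qquad\text{and in particular}\qquad
\langle\mathbf x,\mathbf y\rangle=1. \tag{1}
$$

**Pure Strategies and Subtrees.** The pure strategies form the set $\mathcal V=\mathcal Q\cap\{0,1\}^{\mathcal E}$, and we identify each with its set of leaves. A pure strategy keeps one child of each decision point it reaches, and every child of each observation point it reaches. So the pure strategies $\mathcal V_h$ of the subtree at $h$ satisfy

$$
\mathcal V_\sigma=\{\{\sigma\}\}\quad(\sigma\in\mathcal E),\qquad
\mathcal V_j=\bigsqcup_{a\in\mathcal A_j}\mathcal V_{ja},\qquad
\mathcal V_\sigma=\prod_{j\in\mathcal C_\sigma}\mathcal V_j\quad(\sigma\notin\mathcal E), \tag{2}
$$

where a tuple of sets stands for their union. We assume $|\mathcal V|\ge2$, since otherwise $\mathcal Q$ is a point.

A *deterministic kernel* selects one child at each internal observation point. We identify it with the set $Y$ of leaves that remain reachable, so $\mathbf 1_Y\in\mathcal Y$. By (1), every pure strategy meets $Y$ in exactly one leaf.

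**Online Learning.** A reward vector is *feasible* if it equals $\mathbf r\odot\mathbf y$ for some $\mathbf r\in[0,1]^{\mathcal E}$ and $\mathbf y\in\mathcal Y$. In round $t$ the learner chooses $\mathbf x_t\in\mathcal Q$ and then observes a feasible $\mathbf w_t$. Its regret is

$$
\mathrm{Regret}(T)=\max_{\mathbf x\in\mathcal Q}\sum_{t=1}^T\langle\mathbf x-\mathbf x_t,\mathbf w_t\rangle ,
$$

which is at most $T$ by (1).

**Proximal Methods.** Unless stated otherwise, $\|\cdot\|$ is the treeplex $\ell_1$ norm

$$
\|\mathbf z\|=\max_{\mathbf y\in\mathcal Y}\langle|\mathbf z|,\mathbf y\rangle .
$$

It is a norm because it is a maximum of seminorms and every leaf is reached by some kernel. By definition, every feasible $\mathbf w$ satisfies $\langle\mathbf w,\mathbf z\rangle\le\|\mathbf z\|$ for all $\mathbf z$, so its dual norm is at most $1$.

A continuous regularizer $\varphi:\mathcal Q\to\mathbb R$ is *$\mu$-strongly convex*, for $\mu>0$, if for all $\mathbf x,\mathbf x'\in\mathcal Q$ and $\lambda\in[0,1]$,

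$$
\lambda\varphi(\mathbf x)+(1-\lambda)\varphi(\mathbf x')\ \ge\ \varphi(\lambda\mathbf x+(1-\lambda)\mathbf x')+\tfrac\mu2\lambda(1-\lambda)\|\mathbf x-\mathbf x'\|^2. \tag{3}
$$

Its Bregman divergence is $\mathcal D_\varphi(\mathbf x\Vert\mathbf x')=\varphi(\mathbf x)-\varphi(\mathbf x')-\langle\nabla\varphi(\mathbf x'),\mathbf x-\mathbf x'\rangle$, with derivatives taken along $\mathcal Q$. Letting $\lambda\to0$ in (3) gives $\mathcal D_\varphi(\mathbf x\Vert\mathbf x')\ge\frac\mu2\|\mathbf x-\mathbf x'\|^2$. Conversely, this bound for all positive $\mathbf x'$ implies (3): apply it with the convex combination as second argument, average, and extend to the boundary by continuity.

OMD starts at the minimizer $\mathbf x_1$ of $\varphi$ and sets

$$
\mathbf x_{t+1}=\operatorname*{argmax}_{\mathbf x\in\mathcal Q}\big\{\eta\langle\mathbf w_t,\mathbf x\rangle-\mathcal D_\varphi(\mathbf x\Vert\mathbf x_t)\big\}.
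$$

As usual, $\varphi$ is required to be differentiable at the iterates. Its *diameter* is $|\mathcal D|=\max_{\mathbf x\in\mathcal Q}\mathcal D_\varphi(\mathbf x\Vert\mathbf x_1)$.

## 4 Balanced Splits of Pure Strategies

For a set $S\subseteq\mathcal E$ of allowed leaves, let $\mathcal V(S)$ be the family of pure strategies contained in $S$. A deterministic kernel sorts this family into classes according to the leaf at which play ends. If the kernel always moves to the child with the most allowed continuations, then no class holds more than half of the family. The classes can then be gathered into two groups of comparable size. Proofs for this section are in Appendix A.

**Lemma 4.1 (Splitting).** *If $|\mathcal V(S)|\ge2$, there are a deterministic kernel $Y$ and a partition $Y=Y_0\sqcup Y_1$ such that each of $Y_0$ and $Y_1$ is met by at least a third of the members of $\mathcal V(S)$.*

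A pure strategy meets $Y_0$ exactly when it avoids $Y_1$. The two groups are therefore $\mathcal V(S\setminus Y_1)$ and $\mathcal V(S\setminus Y_0)$, and the lemma applies to each of them again. This can be repeated to depth

$$
d:=\lceil\log_3|\mathcal V|\rceil .
$$

**Corollary 4.2.** *There are vectors $\mathbf g_s\in\{0,1\}^{\mathcal E}$, indexed by binary strings with $1\le|s|\le d$, and pure strategies $\mathbf v_s$, indexed by binary strings with $|s|=d$, such that:*

- *(i) $\mathbf g_{s0}+\mathbf g_{s1}$ is a deterministic kernel whenever $0\le|s|<d$;*
- *(ii) $\langle\mathbf v_s,\mathbf g_{s'}\rangle=1$ whenever $s'$ is a nonempty prefix of $s$.*

By (i), each $\mathbf g_s$ is a feasible reward vector.

## 5 Metric Properties of DilEnt and the Regret Upper Bound

The DilEnt regularizer is

$$
\varphi_{\mathbf 1}(\mathbf x)=\sum_{j\in\mathcal J}\sum_{a\in\mathcal A_j}\mathbf x[ja]\ln\frac{\mathbf x[ja]}{\mathbf x[j]} .
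$$

Its Bregman divergence adds up the local KL divergences with weights $\mathbf x[j]$. The KL divergence between the outcomes of play against a kernel $\mathbf y$ adds up the same terms with the smaller weights $\mathbf x[j]\mathbf y[j]$. Pinsker's inequality then gives the modulus. Proofs for this section are in Appendix B.

**Lemma 5.1.** *DilEnt is $1$-strongly convex with respect to the treeplex $\ell_1$ norm.*

For the diameter, we measure the divergence from the strategy that plays each action in proportion to its number of pure continuations.

**Lemma 5.2.** *The minimizer $\mathbf x_1$ of DilEnt is positive, and $\mathcal D_{\varphi_{\mathbf 1}}(\mathbf x\Vert\mathbf x_1)=\varphi_{\mathbf 1}(\mathbf x)+\ln|\mathcal V|$ for all $\mathbf x\in\mathcal Q$. The diameter of DilEnt is $\ln|\mathcal V|$.*

The usual analysis of mirror descent now applies.

**Theorem 5.3.** *OMD with DilEnt and $\eta=\sqrt{2\ln|\mathcal V|/T}$ satisfies $\mathrm{Regret}(T)\le\sqrt{2T\ln|\mathcal V|}$ on every sequence of feasible reward vectors.*

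## 6 Lower Bounds and Optimality of DilEnt

Each level of Corollary 4.2 lets an adversary ask the learner to predict fair coins. Whatever the coins show, a single pure strategy sides with the majority at every level. Proofs for this section are in Appendix C.

**Theorem 6.1.** *Every TFSDP is the decision problem of a player in a two-player EFG with payoffs in $\{0,1\}$ that has the following property. For every $T\ge1$, there is a random sequence of opponent strategies, drawn before play begins, against which every algorithm satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\ \ge\ \tfrac15\min\Big\{T,\sqrt{T\log_3|\mathcal V|}\Big\}.
$$

Together with Theorem 5.3 and the trivial bound $T$, this determines the minimax regret up to a universal constant, for every tree and every horizon.

The ratio can be bounded without passing through regret. Averages of the strategies $\mathbf v_s$ form a tree of midpoints in which siblings are at distance at least $2$. A $\mu$-strongly convex function must gain $\mu/2$ per level along some branch.

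**Theorem 6.2 (Optimality of DilEnt).** *On every TFSDP, every regularizer that is $\mu$-strongly convex with respect to the treeplex $\ell_1$ norm satisfies*

$$
|\mathcal D|/\mu\ \ge\ \tfrac12\log_3|\mathcal V| .
$$

*Hence the ratio of DilEnt is optimal within a factor of $2\ln3<2.2$. For any other norm in which feasible reward vectors have dual norm at most $1$, the lower bound holds with $\frac18$ in place of $\frac12$.*

The proof of optimality ends here. The next lemma only translates the bounds into the parameters of Fan et al. (2024). Let $L=\|\mathcal Q\|_\perp$ be the largest number of leaves of a pure strategy, and let $|\mathcal A_0|$ and $|\mathcal A|$ be the smallest and largest sizes of an action set.

**Lemma 6.3.** *We have $|\mathcal A_0|^L\le|\mathcal V|\le(|\mathcal J||\mathcal A|)^L$. If every internal observation point other than the root has at least two children, then also $|\mathcal V|\le|\mathcal A|^{2L}$.*

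Thus every regularizer has $|\mathcal D|/\mu\ge\frac12L\log_3|\mathcal A_0|$. Likewise, Theorem 6.1 gives regret at least $\frac15\sqrt{TL\log_3|\mathcal A_0|}$ when $T\ge L\log_3|\mathcal A_0|$, and at least $T/5$ for smaller $T$.

Fan et al. state the square-root bound for all $T\ge L$. With a universal constant, that statement has to be capped at order $T$, as it is here. For instance, a single decision point with $T=L=1$ has regret at most $1$, however many actions it has.

## 7 Conclusion, Limitations, and Open Questions

The upper and lower bounds both come from the recursion (2). It makes the divergence of DilEnt telescope to $\ln|\mathcal V|$, and it lets an opponent split the pure strategies $\log_3|\mathcal V|$ times in succession.

Our adversary is oblivious, but its rounds are not independent. Soleymani et al. (2026) show that independent and identically distributed rounds suffice for large $T$. We do not recover that refinement or their Gaussian width estimate. We also do not revisit the explicit dual norm of Fan et al. (2024) or their application to Clairvoyant OMD, neither of which is needed for optimality.

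We have not optimized the constants. It would also be useful to know which other decision sets admit balanced splits. Not all do, since multiplicative weights is suboptimal on certain families of $m$-sets (Fan et al., 2025).

## Appendix A: Proof of Balanced Splits

### A.1 Proof of Lemma 4.1

Let $\mathcal V_h(S)$ be the family of members of $\mathcal V_h$ contained in $S$. Put $N_h=|\mathcal V_h(S)|$ and $N=N_\varnothing\ge2$. As in (2), these families are disjoint unions at decision points and products at internal observation points. Let $Y$ be a kernel that selects, at each internal observation point, a child $j$ with the largest $N_j$.

Fix a leaf $\sigma\in Y$. We claim that for every $h\preceq\sigma$,

$$
\text{at most }\max\{1,N_h/2\}\text{ members of }\mathcal V_h(S)\text{ contain }\sigma .
$$

We induct from $\sigma$ up to the root. The claim is trivial if $N_h\le1$, which covers $h=\sigma$. Otherwise let $h'$ be the child of $h$ on the path to $\sigma$.

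- If $h$ is a decision point, the members containing $\sigma$ all belong to $\mathcal V_{h'}(S)$, and $N_{h'}\le N_h$.
- If $h$ is an observation point, then $N_{h'}$ is the largest factor of the product $N_h\ge2$, so $N_{h'}\ge2$. At most half of the members of the factor $\mathcal V_{h'}(S)$ contain $\sigma$, so the same holds for the product.

This proves the claim.

Every pure strategy meets $Y$ exactly once, so the leaves of $Y$ partition $\mathcal V(S)$ into classes. By the claim at the root, each class has size at most $N/2$. Add leaves to $Y_0$ in decreasing order of class size, until their classes total at least $N/3$. If one leaf suffices, the total is at most $N/2$. Otherwise every class is smaller than $N/3$, and the total is below $2N/3$. In both cases, at least $N/3$ members meet $Y_1=Y\setminus Y_0$. ∎

### A.2 Proof of Corollary 4.2

We construct sets $S_s$ with $|\mathcal V(S_s)|\ge|\mathcal V|/3^{|s|}$, starting from $\mathcal E$ at the empty string. If $|s|<d$, this bound exceeds $1$, so Lemma 4.1 applies to $S_s$ and gives $Y_0,Y_1$. For $c\in\{0,1\}$, put

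$$
\mathbf g_{sc}=\mathbf 1_{Y_c},\qquad S_{sc}=S_s\setminus Y_{1-c}.
$$

Then (i) holds. The family $\mathcal V(S_{sc})$ consists of those $\mathbf v\in\mathcal V(S_s)$ with $\langle\mathbf v,\mathbf g_{sc}\rangle=1$, and it has the required size. For $|s|=d$, choose any $\mathbf v_s$ in the nonempty family $\mathcal V(S_s)$. The families shrink along each branch, which gives (ii). ∎

## Appendix B: Proof of Upper Bounds

### B.1 Proof of Lemma 5.1

Let $\mathbf x,\mathbf x'\in\mathcal Q$ have local distributions $\boldsymbol\beta_j,\boldsymbol\beta'_j$, with $\mathbf x'$ positive. Then

$$
\mathcal D_{\varphi_{\mathbf 1}}(\mathbf x\Vert\mathbf x')
=\varphi_{\mathbf 1}(\mathbf x)-\sum_{ja}\mathbf x[ja]\ln\boldsymbol\beta'_j[a]
=\sum_j\mathbf x[j]\,\mathrm{KL}(\boldsymbol\beta_j\Vert\boldsymbol\beta'_j). \tag{4}
$$

The second equality is the definition of KL. It shows that the middle expression is nonnegative and vanishes at the interior point $\mathbf x=\mathbf x'$, so its gradient vanishes there too. It also differs from $\varphi_{\mathbf 1}$ by a linear function. It is therefore the Bregman divergence.

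Fix $\mathbf y\in\mathcal Y$. By (1), $\mathbf x\odot\mathbf y$ and $\mathbf x'\odot\mathbf y$ are probability distributions on $\mathcal E$. Exchanging sums and using (1) again,

$$
\begin{aligned}
\mathrm{KL}(\mathbf x\odot\mathbf y\,\Vert\,\mathbf x'\odot\mathbf y)
&=\sum_{\sigma\in\mathcal E}\mathbf x[\sigma]\mathbf y[\sigma]\sum_{ja\preceq\sigma}\ln\frac{\boldsymbol\beta_j[a]}{\boldsymbol\beta'_j[a]}\\
&=\sum_j\mathbf y[j]\,\mathbf x[j]\,\mathrm{KL}(\boldsymbol\beta_j\Vert\boldsymbol\beta'_j)
\ \le\ \mathcal D_{\varphi_{\mathbf 1}}(\mathbf x\Vert\mathbf x').
\end{aligned}
$$

By Pinsker's inequality (Lemma D.1), the left side is at least $\frac12\langle|\mathbf x-\mathbf x'|,\mathbf y\rangle^2$. Maximize over $\mathbf y$. ∎

### B.2 Proof of Lemma 5.2

Let $\mathbf x'$ be the positive strategy with $\boldsymbol\beta'_j[a]=|\mathcal V_{ja}|/|\mathcal V_j|$. By (2), every observation point satisfies $\sum_{j\in\mathcal C_\sigma}\mathbf x[j]\ln|\mathcal V_j|=\mathbf x[\sigma]\ln|\mathcal V_\sigma|$, both sides being zero at a leaf. Therefore

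$$
\sum_{ja}\mathbf x[ja]\ln\boldsymbol\beta'_j[a]
=\sum_{\sigma\in\Sigma\setminus\{\varnothing\}}\mathbf x[\sigma]\ln|\mathcal V_\sigma|-\sum_j\mathbf x[j]\ln|\mathcal V_j|
=-\ln|\mathcal V| .
$$

Now (4) gives $\mathcal D_{\varphi_{\mathbf 1}}(\mathbf x\Vert\mathbf x')=\varphi_{\mathbf 1}(\mathbf x)+\ln|\mathcal V|$. By Lemma 5.1 the left side is uniquely minimized at $\mathbf x'$, so $\mathbf x'=\mathbf x_1$. Finally, $\varphi_{\mathbf 1}\le0$, with equality at pure strategies. ∎

### B.3 Proof of Theorem 5.3

We first check that the iterates stay positive, so that DilEnt is differentiable at them. A strategy that is not positive has $\mathbf x[j]>0=\mathbf x[ja]$ for some $ja$. On moving toward a positive strategy, this term of $\varphi_{\mathbf 1}$ has initial slope $-\infty$. Every other term is finite and convex, so its initial slope is less than $+\infty$. Such a strategy cannot solve a proximal step.

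Now apply Lemma D.2 with $\mu=1$ and $|\mathcal D|=\ln|\mathcal V|$. ∎

## Appendix C: Proof of Lower Bounds

### C.1 Proof of Theorem 6.1

Consider the perfect-information game on $\mathcal H$ in which the opponent moves at internal observation points. At each leaf, the opponent makes one last move that sets the learner's payoff to $0$ or $1$. By Corollary 4.2(i), each $\mathbf g_s$ is the reward vector of a pure strategy of this opponent.

Let $k=\min\{d,T\}$. Divide the rounds into $k$ consecutive blocks, each of length at least $\lfloor T/k\rfloor\ge T/(2k)$. The opponent keeps a string $s$, initially empty. In each round it draws a fresh fair bit $c$ and plays $\mathbf g_{sc}$. At the end of each block it appends the majority bit of that block to $s$, breaking ties by $0$. None of this depends on the learner, so the whole sequence can be drawn in advance.

Given the past and $\mathbf x_t$, the learner's expected reward is $\frac12\langle\mathbf x_t,\mathbf g_{s0}+\mathbf g_{s1}\rangle=\frac12$, by (i) and (1).

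Extend the final string arbitrarily to a string $s$ of length $d$. By (ii), $\mathbf v_s$ earns $1$ in every round whose bit equals the majority bit of its block. In a block of length $m$, the number of such rounds is $m/2+|Z_m|/2$, where $Z_m$ is a sum of $m$ independent fair signs. By Lemma D.3,

$$
\mathbb E[\mathrm{Regret}(T)]\ \ge\ \frac k2\sqrt{\frac{T}{6k}}\ =\ \sqrt{\frac{kT}{24}}\ \ge\ \frac15\min\{T,\sqrt{dT}\}.
$$

Since $d\ge\log_3|\mathcal V|$, the theorem follows. ∎

### C.2 Proof of Theorem 6.2

Put $\mathbf u_s=\mathbf v_s$ for $|s|=d$, and $\mathbf u_s=\frac12(\mathbf u_{s0}+\mathbf u_{s1})$ for $|s|<d$. By Corollary 4.2(ii), $\langle\mathbf u_{sc},\mathbf g_{sc}\rangle=1$. By (i) and (1), $\langle\mathbf u_{sc},\mathbf g_{s0}+\mathbf g_{s1}\rangle=1$. So $\mathbf z=\mathbf u_{s0}-\mathbf u_{s1}$ satisfies $\langle\mathbf z,\mathbf g_{s0}\rangle=1$ and $\langle\mathbf z,\mathbf g_{s1}\rangle=-1$. Hence

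$$
\|\mathbf z\|\ge\langle|\mathbf z|,\mathbf g_{s0}+\mathbf g_{s1}\rangle\ge2 .
$$

The function $\psi=\mathcal D_\varphi(\cdot\Vert\mathbf x_1)$ takes values in $[0,|\mathcal D|]$. It differs from $\varphi$ by an affine function, so it satisfies (3). With $\lambda=\frac12$,

$$
\max\{\psi(\mathbf u_{s0}),\psi(\mathbf u_{s1})\}\ \ge\ \psi(\mathbf u_s)+\frac\mu8\|\mathbf z\|^2\ \ge\ \psi(\mathbf u_s)+\frac\mu2 .
$$

Starting from the empty string and moving $d$ times to the child with the larger value gives $|\mathcal D|\ge\mu d/2$. The comparison with DilEnt follows from Lemmas 5.1 and 5.2.

For another norm in which $\mathbf g_{s0}$ has dual norm at most $1$, we have $\|\mathbf z\|\ge\langle\mathbf z,\mathbf g_{s0}\rangle=1$. The same argument then gives $|\mathcal D|\ge\mu d/8$. ∎

### C.3 Proof of Lemma 6.3

Take a pure strategy with $L$ leaves. It keeps only one action at each decision point, so the parents of these leaves are distinct and none lies below another. Choosing the actions at these $L$ points freely, and continuing arbitrarily below them, gives at least $|\mathcal A_0|^L$ pure strategies.

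Every pure strategy is a nonempty set of at most $L$ leaves, so $|\mathcal V|\le|\mathcal E|^L\le(|\mathcal J||\mathcal A|)^L$.

Under the branching assumption, the decision points reached by a pure strategy form a forest with at most $L$ childless vertices and no vertex with exactly one child. This forest has fewer than $2L$ vertices. The indices of the chosen actions, listed in depth-first order and padded to length $2L$, determine the strategy. Hence $|\mathcal V|\le|\mathcal A|^{2L}$. ∎

## Appendix D: Auxiliary Lemmas

These three facts and their proofs are standard.

**Lemma D.1 (Pinsker).** *If $\mathbf p,\mathbf q$ are distributions on a finite set and $\mathbf p$ vanishes wherever $\mathbf q$ does, then $\mathrm{KL}(\mathbf p\Vert\mathbf q)\ge\frac12\|\mathbf p-\mathbf q\|_1^2$.*

*Proof.* Work on the support of $\mathbf q$. Put $\mathbf p_t=\mathbf q+t(\mathbf p-\mathbf q)$ and $f(t)=\mathrm{KL}(\mathbf p_t\Vert\mathbf q)$, so that $f(0)=f'(0)=0$. For $0\le t<1$, Cauchy–Schwarz gives $f''(t)=\sum_i(\mathbf p[i]-\mathbf q[i])^2/\mathbf p_t[i]\ge\|\mathbf p-\mathbf q\|_1^2$. Integrate twice. ∎

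**Lemma D.2 (Mirror descent; cf. Beck and Teboulle, 2003).** *With a $\mu$-strongly convex regularizer and feasible rewards, OMD satisfies $\mathrm{Regret}(T)\le|\mathcal D|/\eta+\eta T/(2\mu)$. For $\eta=\sqrt{2\mu|\mathcal D|/T}$, this equals $\sqrt{2T|\mathcal D|/\mu}$.*

*Proof.* First-order optimality of $\mathbf x_{t+1}$ gives, for every $\mathbf x\in\mathcal Q$,

$$
\eta\langle\mathbf w_t,\mathbf x-\mathbf x_{t+1}\rangle\le\mathcal D_\varphi(\mathbf x\Vert\mathbf x_t)-\mathcal D_\varphi(\mathbf x\Vert\mathbf x_{t+1})-\mathcal D_\varphi(\mathbf x_{t+1}\Vert\mathbf x_t).
$$

With $\delta=\|\mathbf x_{t+1}-\mathbf x_t\|$, we also have

$$
\eta\langle\mathbf w_t,\mathbf x_{t+1}-\mathbf x_t\rangle\le\eta\delta\le\frac{\eta^2}{2\mu}+\frac{\mu\delta^2}2\le\frac{\eta^2}{2\mu}+\mathcal D_\varphi(\mathbf x_{t+1}\Vert\mathbf x_t).
$$

Add the two inequalities, sum over $t$, and divide by $\eta$. ∎

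**Lemma D.3 (Khintchine).** *A sum $Z_m$ of $m$ independent fair signs satisfies $\mathbb E|Z_m|\ge\sqrt{m/3}$.*

*Proof.* We have $\mathbb EZ_m^2=m$ and $\mathbb EZ_m^4=3m^2-2m\le3m^2$. Hölder's inequality gives $(\mathbb EZ_m^2)^3\le(\mathbb E|Z_m|)^2\,\mathbb EZ_m^4$. ∎
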